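# Randomized algorithms for Karhunen–Loève expansions that are stable without a spectral gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** A truncated Karhunen–Loève expansion maps a few standard normal variables to a random field. When eigenvalues are close, this map can change completely under an arbitrarily small change of the covariance. We describe a randomized expansion that avoids this. For real covariance matrices of any order, $p\ge250$ and $0\le\epsilon\le1$, it uses $k+p$ variables and omits at most $1+\epsilon$ times the variance omitted by the optimal $k$-term expansion. It is Lipschitz in mean square with respect to the Wasserstein distance, with constant $O\big(\sqrt{\log(2+k/p)}/\min\{1,\epsilon+p/k\}\big)$. Conversely, in dimension at least $2k$, every expansion of this length and accuracy has Lipschitz constant $\Omega\big(\sqrt{\log(2+k/p)}+1/(\epsilon+p/k)\big)$. For fixed $\epsilon>0$, the optimal constant is therefore of order $\sqrt{\log(2+k/p)}$. We also give a single pass variant with $6k+8$ variables and a bounded Lipschitz constant, which requires an upper bound on the omitted variance.

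## 1. Introduction

Consider a centered Gaussian field, discretized with $n$ unknowns, and its Karhunen–Loève expansion (KLE) truncated after $k$ terms,
$$
s_k=\sum_{j=1}^k\sqrt{\lambda_j}\,\xi_j\phi_j,\qquad A\phi_j=\lambda_jB\phi_j. \tag{1}
$$
Here $A$ is positive semidefinite, $B$ is the mass matrix, the $\phi_j$ are $B$-orthonormal, and the $\xi_j$ are independent standard normal variables. In $B$-orthonormal coordinates the field has covariance $M=B^{-1/2}AB^{-1/2}$. The expansion omits the variance $\tau_k(M)=\sum_{j>k}\lambda_j$, which is the least possible with $k$ terms.

Saibaba, Lee and Kitanidis [1] developed randomized algorithms for this eigenvalue problem. Their Theorem 3 compares the computed expansion with the exact one when both are driven by the same $\xi_j$. The bound contains terms $\lambda_j\varepsilon^2/\delta^2$, where $\varepsilon$ is the error of the low-rank approximation and $\delta$ is a spectral gap. They point out that this gap is difficult to estimate.

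The gap cannot be removed by a better analysis. Take $\operatorname{diag}(1+\eta,1)$ and its rotation through $45^\circ$. The two covariances coincide as $\eta\to0$, but their expansions (1) stay a fixed distance apart for every choice of signs and ordering. This matters whenever one coefficient vector is used with several covariances, as in multilevel Monte Carlo methods [2] or inference for an unknown correlation length.

We therefore ask whether a different expansion can be short, accurate and stable at once. An *expansion with $\ell$ variables* assigns to each covariance $M$ a matrix $F(M)\in\mathbb R^{n\times\ell}$, and hence a field $F(M)\xi$. The columns need not be eigenvectors. The rule $F$ may depend on a random draw, which is made once and used for all $M$. We call it *$L$-stable* if, for every pair $M,M'$,
$$
\mathbb E\|F(M)\xi-F(M')\xi\|_2^2=\mathbb E\|F(M)-F(M')\|_F^2\le L^2\,d(M,M')^2. \tag{2}
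$$
Here $d(M,M')=\min_{O^TO=I}\|M^{1/2}-M'^{1/2}O\|_F$ is the Wasserstein distance between the two Gaussian laws [3]. Thus sharing $\xi$ must couple any two fields within a factor $L$ of the best possible coupling.

The choice $F(M)=M^{1/2}$ is stable, but it uses $n$ variables. No continuous deterministic rule can use fewer, even if it only has to reproduce covariances of rank one. Indeed, $u\mapsto F(uu^T)^Tu$ would be a continuous odd map from $S^{n-1}$ to $S^{\ell-1}$, and the Borsuk–Ulam theorem forces $\ell\ge n$.

The key idea of this paper is that randomization and a small amount of oversampling remove this obstruction. With $k+p$ variables, $p\ge250$, Theorem 1 gives omitted variance at most $(1+\epsilon)\tau_k(M)$. For fixed $\epsilon>0$ its stability constant is $O(\sqrt{\log(2+k/p)})$, regardless of the dimension and the spectrum. Theorem 2 shows that this order is optimal when $n\ge2k$. Taking $\epsilon=0$ and $p$ proportional to $k$ gives a bounded constant with no loss of accuracy relative to (1).

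Gap-free guarantees for the approximation error of randomized methods are well known [4, 5], but they do not control the change in the factor. Franco [6] studies continuity of parametric low-rank approximation under a gap assumption. Kressner and Lam [7] bound the approximation error when one random sketch is used for a whole family of matrices. Woodruff and Zhou [8] limit the change in a low-rank approximation along a data stream, where earlier outputs can be remembered. Lipschitz continuity of randomized algorithms has been studied for graph problems by Kumabe and Yoshida [9].

The closest result that we know is discrete. Suppose that up to $k$ keys must be stored in $k+p$ cells, in a way that depends only on the current set of keys and a random seed. Berger et al. [10] achieve $O(\log(2+k/p))$ expected moves per update. Kuszmaul [11] proved a lower bound that matches this up to doubly logarithmic factors. That problem is the special case of (2) in which $M$ is a diagonal projector and $F$ is a partial permutation matrix. Our lower bound applies to it and removes those factors.

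## 2. Algorithms

All matrices are real and arithmetic is exact. A Gaussian matrix has independent standard normal entries. All random matrices are drawn independently of each other and of the input. We write $x\lesssim y$ if $x\le cy$ for an absolute constant $c$, and $\|X\|_{L^q}=(\mathbb E\|X\|_F^q)^{1/q}$.

The eigenvalues of a positive semidefinite matrix $R$ are $\sigma_1\ge\sigma_2\ge\cdots$, continued by zeros. Vectors and matrices are extended by zeros when auxiliary coordinates are added. We use the Araki–Yamagami inequality [12],
$$
\|(XX^T)^{1/2}-(YY^T)^{1/2}\|_F\le\sqrt2\,\|X-Y\|_F. \tag{3}
$$
In particular, $\|M^{1/2}-M'^{1/2}\|_F\le\sqrt2\,d(M,M')$.

### 2.1. Selecting a dominant subspace

The projector onto the leading $K$ eigenvectors is discontinuous when $\sigma_K=\sigma_{K+1}$. We replace it by a random projector. Each eigenvector receives an angle, equal to $\pi/2$ if it must be retained and to $0$ if it must be discarded.

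> **Algorithm 1: Randomized selection**
>
> **Input:** $R\succeq0$ of order $N$, an integer $K$ with $\sigma_K>0$, a width $0<\gamma\le1/3$, and a Gaussian $\Omega\in\mathbb R^{(N+60)\times(K+30)}$.
>
> 1. For $j\in\mathbb Z$, let $h_j(\sigma)=\max\{0,1-|\gamma^{-1}\log\sigma-j|\}$, with $h_j(0)=0$.
> 2. Compute $a_j=\big(\sum_{i\le K}h_j(\sigma_i)^2\big)^{1/2}$ and $b_j=\big(\sum_{i>K}h_j(\sigma_i)^2\big)^{1/2}$.
> 3. Omitting terms with $a_j+b_j=0$, form
> $$\Theta=\Big(\frac\pi2\sum_j\frac{a_j}{a_j+b_j}\,h_j(R)\Big)\oplus\frac\pi4I_{60}.$$
>
> **Return** the orthogonal projector $\Pi$ onto $\{u:\ (\cos\Theta)u\in\operatorname{range}((\sin\Theta)\Omega)\}$.

When no angle equals $\pi/2$, this is the usual range finder applied to $\tan\Theta$. The 60 auxiliary coordinates ensure finite moments. We have not tried to minimize their number.

### 2.2. Attaching the random variables

A *frame* for a projector $\Pi$ is a matrix $W$ with $\ell$ columns such that $WW^T=\Pi$. If $Q$ is an orthonormal basis for the range of $\Pi$ and $\Omega$ is Gaussian, one choice is
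$$
W=Q(XX^T)^{-1/2}X,\qquad X=Q^T\Omega. \tag{4}
$$
It does not depend on the choice of $Q$.

A single frame is not enough, because a change in a very weak mode would move the variables assigned to strong modes. We instead work from large eigenvalues to small ones and preserve the assignments already made.

Let $\Phi$ be symmetric with spectrum in $[0,\pi/2]$. Let $U$ and $W$ be frames for two projectors whose ranges both contain that of $\cos\Phi$. Put
$$
Z=(\cos\Phi)U,\qquad S_1=\sin\Phi,\qquad S_2=I-U^T(I-S_1)U.
$$
Then $S_1=(I-ZZ^T)^{1/2}$ and $S_2=(I-Z^TZ)^{1/2}$. For a Haar orthogonal matrix $O$ of order $\ell$, define
$$
\operatorname{merge}(\Phi,U,W)=Z+S_1WO\,(I+Z^TWO)^{-1}S_2. \tag{5}
$$
This is a classical linear fractional transformation, used with Haar matrices in scattering theory [13]. It produces a frame for $WW^T$ that agrees with $U$ on $\ker\Phi$.

> **Algorithm 2: Stable Karhunen–Loève expansion**
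>
> **Input:** $M\succeq0$, integers $k\ge1$ and $p\ge250$, and $0\le\epsilon\le1$.
>
> 1. Set $R=M^{1/2}$, $\ell=k+p$, $K=k+\lceil p/2\rceil$ and
> $$\gamma=\min\Big\{\tfrac13,\ \tfrac18\log\big[(1+\epsilon)(1+\tfrac p{4k})\big]\Big\}.$$
> 2. Apply Algorithm 1 to $(R,K,\gamma)$ and set $\widehat R=(R\Pi R)^{1/2}$. If $\sigma_K=0$, set $\widehat R=R$ instead.
> 3. For $j\in\mathbb Z$, let $t_j=\rho^{-j}$. Obtain $\Pi_j$ by applying Algorithm 1 to $\big(\widehat R\oplus\tfrac12t_jI_{K+31},\ K+30,\ \tfrac13\big)$. Form its frame $W_j$ by (4).
> 4. Let $\Phi_j=\varphi(\widehat R/t_j)$, where $\varphi$ equals $\pi/2$ on $[0,1]$, vanishes on $[2,\infty)$, and is linear in between. Compute
> $$V_{j+1}=\operatorname{merge}(\Phi_j,V_j,W_{j+1}).$$
>
> **Return** the first $n$ rows of $F=\widehat RV_J$, for $J$ so large that every positive eigenvalue of $\widehat R$ is at least $2t_J$.

Here $\rho=2c_0$, where $c_0\ge1$ is the absolute constant of Proposition 3. If $t_j\ge\|\widehat R\|_2$, then $Z=0$ in (5), so $V_{j+1}$ does not depend on $V_j$. The recursion can therefore start at any such level.

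### 2.3. Single pass algorithm

Before truncation, the single pass algorithm of [1] returns $A\Omega(\Omega^TA\Omega)^{-1}\Omega^TA$ in diagonalized form. A stable variant results from adding a shift $\nu>0$ and keeping a symmetric square root:
$$
F_\nu(M)=M\Omega\,(\Omega^TM\Omega+\nu I)^{-1/2},\qquad \Omega\in\mathbb R^{n\times(6k+8)}\ \text{Gaussian}. \tag{6}
$$

### 2.4. Summary of computational costs

Formula (6) needs one block of $6k+8$ matrix-vector products and $O(nk^2+k^3)$ further operations.

Algorithm 2 can be used to post-process a computed eigendecomposition of rank $r$, with no further products with the covariance. Each level costs $O(n(r+\ell)^2+(r+\ell)^3)$ operations. The number of levels is logarithmic in the ratio of the extreme positive eigenvalues of $\widehat R$. Working in $B$-orthonormal coordinates requires Gaussian vectors with covariance $B$.

## 3. Stability and error bounds

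We estimate derivatives, denoted by a dot, along absolutely continuous paths of inputs. The estimates hold for almost every value of the path parameter, and each path is independent of the random matrix used in that step. The Appendix shows that the output paths are almost surely absolutely continuous, so the estimates can be integrated.

For a path $R\succeq0$, write $\dot R$ in an eigenbasis of $R$ and put
$$
e(t)^2=\sum_{a,b:\ \max(\sigma_a,\sigma_b)\ge t}\frac{\dot R_{ab}^2}{\max(\sigma_a,\sigma_b)^2}.
$$
Eigenpairs $(\sigma,v)$ of $R$ and $(\sigma',v')$ of $R'$ satisfy
$$
v'^T\big(f(R')-f(R)\big)v=\frac{f(\sigma')-f(\sigma)}{\sigma'-\sigma}\;v'^T(R'-R)v, \tag{7}
$$
with the right side read as zero if $\sigma=\sigma'$. Hence scalar Lipschitz constants carry over to the Frobenius norm. Moreover, if $f$ is constant on $[0,t]$ and $|f(x)-f(y)|\le m|x-y|/\max(x,y)$, then
$$
\|\tfrac d{ds}f(R)\|_F\le m\,e(t). \tag{8}
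$$

The next three propositions control the three random steps. Their proofs are in the Appendix.

**Proposition 1.** *The output $\Pi$ of Algorithm 1 almost surely has rank $K+30$. Its range contains every eigenvector whose eigenvalue is positive and at least $e^{2\gamma}\sigma_{K+1}$. The range is orthogonal to every eigenvector with eigenvalue at most $e^{-2\gamma}\sigma_K$. Moreover,*
$$\|\dot\Pi\|_{L^2}\lesssim\gamma^{-1}e(\sigma_K/2).$$

**Proposition 2.** *If $\Pi$ has rank $m\le\ell-2$, the frame (4) satisfies*
$$\|\dot W\|_{L^2}^2\lesssim\log\Big(2+\frac m{\ell-m}\Big)\|\dot\Pi\|_F^2.$$

**Proposition 3.** *If $W$ has rank at most $\ell-6$, then $V=\operatorname{merge}(\Phi,U,W)$ is almost surely defined. It satisfies $VV^T=WW^T$ and $x^TV=x^TU$ for all $x\in\ker\Phi$. For an absolute constant $c_0$,*
$$\|\dot V\|_{L^2}\le c_0\big(\|\dot\Phi\|_F+\|\dot U\|_F+\|\dot W\|_F\big).$$

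We can now prove the main result.

**Theorem 1.** *Let $n,k\ge1$, $p\ge250$ and $0\le\epsilon\le1$. For every $M\succeq0$, the output $F\in\mathbb R^{n\times(k+p)}$ of Algorithm 2 almost surely satisfies*
$$
FF^T\preceq M,\qquad d(M,FF^T)^2\le\operatorname{tr}(M-FF^T)\le(1+\epsilon)\,\tau_k(M).
$$
*The expansion is $L$-stable with*
$$
L\lesssim\frac{\sqrt{\log(2+k/p)}}{\min\{1,\epsilon+p/k\}}.
$$

*Proof.* **Accuracy.** The matrix $\widehat R$ has rank at most $K+30$. The padded matrix in step 3 therefore has $(K+31)$st eigenvalue $t_j/2$. Since $e^{2/3}<2$, the range of $\Pi_j$ contains all eigenvectors of $\widehat R$ with eigenvalue at least $t_j$. Its rank is $K+60\le\ell-p/4$.

Proposition 3 now applies at every level. It gives $V_jV_j^T=\Pi_j$, and it shows that $V_j,V_{j+1},\dots$ agree on eigenvectors with eigenvalue at least $2t_j$. Thus $F$ does not depend on $J$, and $FF^T=R\Pi R\preceq M$. Adding an independent Gaussian vector with covariance $M-FF^T$ gives $d(M,FF^T)^2\le\operatorname{tr}(M-FF^T)$.

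If $\lambda=\lambda_{K+1}$ vanishes, there is no error. Otherwise, let $x_i\in[0,1]$, $i\le n$, be the diagonal entries of $\Pi$ in an eigenbasis of $M$. Then $\sum x_i\ge K-30\ge k+p/4$. Put $y=\sum_{i\le k}(1-x_i)\le k$, so that
$$\sum_{i>k}x_i\ge y+p/4\ge y\Big(1+\frac p{4k}\Big).$$
By Proposition 1, $x_i<1$ implies $\lambda_i\le e^{4\gamma}\lambda$, and $x_i>0$ implies $\lambda_i\ge e^{-4\gamma}\lambda$. Hence
$$
\sum_{i\le k}(1-x_i)\lambda_i\le e^{4\gamma}\lambda y\le\frac{e^{8\gamma}}{1+p/(4k)}\sum_{i>k}x_i\lambda_i\le(1+\epsilon)\sum_{i>k}x_i\lambda_i.
$$
Adding $\sum_{i>k}(1-x_i)\lambda_i$ proves the trace bound.

**Stability of step 2.** Follow the segment from $M^{1/2}$ to $M'^{1/2}$. The rank is constant in its interior. If it is less than $K$, then $\widehat R=R$ throughout.

Otherwise, fix an interior point and freeze $T=3\sigma_K$ there. Nearby, Proposition 1 gives $R(I-\Pi)=\min(R,T)(I-\Pi)$. Using (3) and $e(\sigma_K/2)\le2\|\dot R\|_F/\sigma_K$, we obtain
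$$
\|\tfrac d{ds}\widehat R\|_{L^2}\lesssim\|\dot R\|_F+T\|\dot\Pi\|_{L^2}\lesssim\gamma^{-1}\|\dot R\|_F. \tag{9}
$$
The path $\widehat R$ is also continuous at an endpoint of rank less than $K$, because $\|R(I-\Pi)\|_2\le2\sigma_{K+1}$.

**Stability of steps 3 and 4.** Condition on the path $\widehat R$. Let $e_j=e(t_j/4)$ for this path, and put $v_j=\|\dot V_j\|_{L^2}$ and $\Lambda=\log(2+k/p)$. Summing a geometric series for each matrix entry gives
$$
\sum_jt_j^2e_j^2\lesssim\|\tfrac d{ds}\widehat R\|_F^2. \tag{10}
$$
By (8) and Propositions 1–3, we have $v_{j+1}\le c_0v_j+c_1\sqrt\Lambda\,e_{j+1}$ for an absolute $c_1$. Since $\rho=2c_0$,
$$t_{j+1}v_{j+1}\le\tfrac12t_jv_j+c_1\sqrt\Lambda\,t_{j+1}e_{j+1}.$$
Also $v_j=0$ when $t_j$ is large. It follows that
$$
\sum_jt_j^2v_j^2\lesssim\Lambda\sum_jt_j^2e_j^2. \tag{11}
$$

Fix any $J$. Let $\chi$ vanish on $[0,2]$, equal one on $[4,\infty)$, and be linear in between. For $j\le J$, we have $\chi(\widehat R/t_j)(V_J-V_j)=0$ along the whole path. Differentiate this identity and multiply by the spectral projector $P_j$ of $\widehat R$ for $[4t_j,4t_{j-1})$. By (8), $\|P_j\dot V_J\|_{L^2}\lesssim v_j+e_j$. The $P_j$ are mutually orthogonal, so (10) and (11) give
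$$
\|\widehat R\dot V_J\|_{L^2}^2\lesssim\sum_{j\le J}t_j^2(v_j+e_j)^2+t_J^2v_J^2\lesssim\Lambda\,\|\tfrac d{ds}\widehat R\|_F^2.
$$

Together with (9), this bounds the derivative of $\widehat RV_J$ in $L^2$ by a constant times $\sqrt\Lambda\,\gamma^{-1}\|\dot R\|_F$. Integrate along the segment, let $J\to\infty$ using Fatou's lemma, and apply (3). The claim follows because $\gamma\gtrsim\min\{1,\epsilon+p/k\}$. ∎

Both factors in this bound are individually necessary. The next result places no restriction on how the expansion is computed.

**Theorem 2.** *Let $k,p\ge1$, $n\ge2k$ and $0\le\epsilon<\infty$. Suppose that an $L$-stable expansion with $k+p$ variables satisfies $\mathbb E\,d(M,FF^T)^2\le(1+\epsilon)\tau_k(M)$ for every $M\succeq0$. Then*
$$
L\gtrsim\sqrt{\log(2+k/p)}+\frac1{\epsilon+p/k}.
$$

*Proof.* The expansion reproduces each covariance of rank at most $k$ almost surely. Comparing a rank-one covariance with zero gives $L\ge1$.

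**The logarithmic term.** We may assume that $k/p$ exceeds a large absolute constant. Put $m=2\lfloor k-4\sqrt k\rfloor$. For $S\subseteq\{1,\dots,m\}$, let $P_S$ be the coordinate projector and write $F(S)=F(P_S)$. Fix the random draw of the expansion, and clip the singular values of each $F(S)$ at one. Clipping does not increase Frobenius distances, and we still have $F(S)F(S)^T=P_S$ when $|S|\le k$.

Let $S$ be uniform. Obtain $S'$ by flipping each membership independently with probability $t$, and define $T_tF(S)=\mathbb E[F(S')\mid S]$. We claim that
$$
\mathbb E\|F(S)-T_tF(S)\|_F^2\gtrsim tm\qquad\text{for}\quad t_0:=\frac{800(p+9\sqrt k)}m\le t\le\frac12. \tag{12}
$$

Put $\alpha=t/200$ and $r=\lfloor\alpha m/4\rfloor$. Independently of the flips, form $S^+\supseteq S$ by adding each absent element with probability $\alpha$. By Chebyshev's inequality, each of the events $|S|>k$ and $|S^+|<k+p+r$ has probability at most $1/32$.

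The matrix $\mathbb E[F(S')\mid S^+]$ has only $k+p$ columns. If $|S^+|\ge k+p+r$, it is therefore annihilated on the left by a rank-$r$ orthogonal projector $N$ supported on the coordinates in $S^+$. Choose such an $N$ as a function of $S^+$, and put $N=0$ otherwise.

Given $S^+$, the pairs of membership indicators in $(S,S')$ are independent. Outside $S^+$, the first indicator is constant. Inside $S^+$, an element is absent from $S$ with probability $\alpha/(1+\alpha)$, and absent from $S'$ with probability in $[t,1/2]$. The squared correlation of each pair is thus at most $2\alpha/t=1/100$.

The maximal correlation of independent pairs is the largest of their maximal correlations [14]. Since $NF(S')$ has conditional mean zero and squared norm at most $r$, we obtain
$$\mathbb E\|N\,T_tF(S)\|_F^2\le r/100.$$
On the other hand,
$$
\mathbb E\|NF(S)\|_F^2\ge\mathbb E\operatorname{tr}(NP_S)-\frac r{32}\ge\frac{31r}{32(1+\alpha)}-\frac r{32}\ge0.9\,r.
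$$
The triangle inequality proves (12).

Expand $F$ in Walsh functions, and let $w_q$ be its total squared weight in degree $q$. The operator $T_t$ multiplies degree $q$ by $(1-2t)^q$. Hence
$$
\int_0^{1/2}\mathbb E\|F-T_tF\|_F^2\,\frac{dt}{t^2}
\le\sum_qw_q\int_0^\infty\frac{\min(1,2tq)^2}{t^2}\,dt
=4\sum_qq\,w_q.
$$
By Parseval's identity, the right side equals $\sum_{i=1}^m\mathbb E\|F(S)-F(S\triangle\{i\})\|_F^2$. Its average over the draw of the expansion is at most $mL^2$, because $d(P_S,P_{S\triangle\{i\}})=1$. Combining this with (12) gives $L^2\gtrsim\log(1/(2t_0))\gtrsim\log(k/p)$.

**The second term.** We may assume $g=\epsilon+p/k\le1/100$. By discarding rows, we may also assume $n=2k$. Let $P$ be a projector of rank $k$, put $\Delta=100g$, and take
$$M=I+\Delta P,\qquad M'=I+\Delta(I-P).$$

Let $\Pi$ be a projector of rank $k+p$ whose range contains that of $F=F(M)$. Pad $F$ with zero columns, and let $O$ attain the minimum in $d(M,FF^T)=\min_O\|M^{1/2}-FO\|_F$. Then
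$$
d(M,FF^T)^2=k-p+\Delta y+z^2,\qquad y=\operatorname{tr}((I-\Pi)P),\quad z=\|\Pi M^{1/2}-FO\|_F.
$$
Since $\tau_k(M)=k$, both $\mathbb Ey$ and $\mathbb Ez^2$ are at most $k/100$. We also have
$$\|PF\|_F\ge\sqrt{k-y}-z,\qquad\|(I-P)F\|_F\le\sqrt{2(p+y)}+z.$$
Thus $\|PF(M)\|_{L^2}\ge0.8\sqrt k$. Exchanging $P$ and $I-P$ gives $\|PF(M')\|_{L^2}\le0.3\sqrt k$. Finally, $d(M,M')\le\Delta\sqrt{k/2}$, so $L\ge1/(\sqrt2\,\Delta)$. ∎

When constant factors in the length and the accuracy are acceptable, the simpler formula (6) suffices.

**Proposition 4.** *Suppose $\tau_k(M)\le\nu$ and $\tau_k(M')\le\nu$. Then $F_\nu(M)F_\nu(M)^T\preceq M$, and*
$$
\mathbb E\operatorname{tr}\big(M-F_\nu(M)F_\nu(M)^T\big)\lesssim\nu,\qquad\|F_\nu(M)-F_\nu(M')\|_{L^2}\lesssim d(M,M').
$$

*Proof.* Every $R$ on the segment between the two square roots is within $\sqrt\nu$ of rank $2k$ in the Frobenius norm. Split $R=R_1\oplus R_2$ after its $3k$ largest eigenvalues, and partition $\Omega$ accordingly. Then $\|R_2\|_F^2\le\nu$ and $\|R_2\|_2^2\le\nu/k$.

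Put $Y=R\Omega$ and $\kappa=\|R(YY^T+\nu I)^{-1/2}\|_2$. For every $x$,
$$
\|Rx\|_2\le\|\Omega_1^\dagger\|_2\big(\|Y^Tx\|_2+\|R_2\Omega_2\|_2\|x\|_2\big)+\|R_2\|_2\|x\|_2.
$$
The independent variables $\|\Omega_1^\dagger\|_2$ and $\|R_2\Omega_2\|_2$ have $L^4$ norms $O(k^{-1/2})$ and $O(\sqrt\nu)$, by [4, Propositions 10.1, 10.3 and 10.4]. Hence $\|\kappa\|_{L^4}\lesssim k^{-1/2}$.

The residual $R^2-F_\nu F_\nu^T=\nu R(YY^T+\nu I)^{-1}R$ is positive semidefinite. Its trace is at most $3k\nu\kappa^2+\nu$, which proves the first bound.

Next write $F_\nu=RH$ with $H=Y(Y^TY+\nu I)^{-1/2}$. The divided differences of $x/\sqrt{x^2+\nu}$ at $x,y$ are at most $2/\sqrt{\max(x^2,y^2)+\nu}$. Applying (7) to the symmetric dilation of $Y$ gives $\|(YY^T+\nu I)^{1/2}\dot H\|_F\lesssim\|\dot Y\|_F$. Therefore
$$\|\dot F_\nu\|_{L^2}\lesssim\|\dot R\|_F+\|\kappa\|_{L^4}\|\dot R\Omega\|_{L^4}\lesssim\|\dot R\|_F.$$
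Integration and (3) complete the proof. ∎

## 4. Karhunen–Loève expansion

### 4.1. Accuracy of a computed expansion

We return to the comparison made in [1, Theorem 3]. Let $\widetilde M\succeq0$ be a computed approximation to $M$, independent of the draws in Algorithm 2.

**Corollary 1.** *Let $F$ and $L$ be as in Theorem 1. If $\widetilde M\preceq M$, then*
$$
\mathbb E\|F(M)\xi-F(\widetilde M)\xi\|_2^2\le L^2\operatorname{tr}(M-\widetilde M).
$$
*If $\lambda_*=\lambda_{k+p}(M)>0$ and $\|M-\widetilde M\|_2\le\eta\le\lambda_*/32$, then*
$$
\mathbb E\|F(M)\xi-F(\widetilde M)\xi\|_2^2\lesssim L^2\sum_{\lambda_j>\lambda_*/32}\frac{\eta^2}{\lambda_j}. \tag{13}
$$

*Proof.* The first bound follows from $d(M,\widetilde M)^2\le\operatorname{tr}(M-\widetilde M)$.

For the second, let $f$ vanish on $[0,\lambda_*/16]$, equal $\sqrt x$ on $[\lambda_*/8,\infty)$, and be linear in between. Changing eigenvalues within $[0,\lambda_K/4]$ changes neither $\Theta$ nor $R\Pi$ in step 2. Thus we may replace $M$ and $\widetilde M$ by $f(M)^2$ and $f(\widetilde M)^2$. Their distance is at most $\|f(M)-f(\widetilde M)\|_F$.

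The divided differences of $f$ at $x,y$ are $O(\max(x,y)^{-1/2})$, and they vanish when $\max(x,y)\le\lambda_*/16$. By (7),
$$
\|f(M)-f(\widetilde M)\|_F^2\lesssim\eta^2\Big(\sum_{\lambda_j>\lambda_*/16}\lambda_j^{-1}+\sum_{\widetilde\lambda_j>\lambda_*/16}\widetilde\lambda_j^{-1}\Big).
$$
Weyl's inequality gives (13). ∎

The first bound applies to the single pass and Nyström approximations of [1]. Apart from $L$, it involves only the total variance and the computed eigenvalues. The terms in (13) have the form $\lambda_j\eta^2/\delta^2$ with the unknown gap $\delta$ replaced by $\lambda_j$ itself.

### 4.2. Families of covariances

Suppose fields $s$ and $s'$ come from two meshes or two correlation lengths, and are represented in a common finite-dimensional space. Every coupling satisfies $d(M,M')^2\le\mathbb E\|s-s'\|^2$. Any mean-square estimate for the full fields therefore passes, with a factor $L^2$, to their short expansions with shared coefficients. Eigenvalue crossings need no special treatment. The guarantee is an average over the draw for each fixed pair; by the Borsuk–Ulam argument, one draw cannot serve all pairs uniformly when $k+p<n$.

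The single pass variant can be used without a square root of $B$. In nodal coordinates it reads
$$\widetilde s=B^{-1}A\Omega\,(\Omega^TA\Omega+\nu I)^{-1/2}\xi.$$
For fixed $B$, apply Proposition 4 to $A$, which is the covariance of $Bs$. On covariances with $\tau_k(A)\le\nu$, equivalence of norms gives the stability constant $O\big(\sqrt{\|B\|_2\|B^{-1}\|_2}\big)$ in the $B$-norm.

## 5. Discussion and conclusions

We have shown that the instability of the KLE can be removed without giving up its accuracy. For fixed $\epsilon>0$, $p\ge250$ and $n\ge2k$, the best stability constant with $k+p$ variables has order $\sqrt{\log(2+k/p)}$.

When $\epsilon$ and $p/k$ both tend to zero, our upper bound is the product of two quantities and our lower bound is their sum. We have not closed this gap, which is at most a factor of order $\sqrt{\log(2+k/p)}$. We have also not optimized the constants or studied rounding errors. Formula (6) is the natural candidate for implementation.

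We conclude with the storage problem of [10, 11], for a universe of at least $2k$ keys. Represent an assignment of keys to cells by its partial permutation matrix $F(S)$. If $|S|>k$, use the $k$ smallest keys. If each update moves at most $c$ keys in expectation, then $\mathbb E\|F(S)-F(S\triangle\{i\})\|_F^2\le2+4c$. The first part of the proof of Theorem 2 gives $1+c\gtrsim\log(2+k/p)$, which matches the upper bound in [10].

## References

1. A. K. Saibaba, J. Lee and P. K. Kitanidis. Randomized algorithms for generalized Hermitian eigenvalue problems with application to computing Karhunen–Loève expansion. arXiv:1307.6885.
2. K. A. Cliffe, M. B. Giles, R. Scheichl and A. L. Teckentrup. Multilevel Monte Carlo methods and applications to elliptic PDEs with random coefficients. *Comput. Vis. Sci.* 14, 2011.
3. R. Bhatia, T. Jain and Y. Lim. On the Bures–Wasserstein distance between positive definite matrices. *Expo. Math.* 37, 2019.
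4. N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. *SIAM Rev.* 53, 2011.
5. C. Musco and C. Musco. Randomized block Krylov methods for stronger and faster approximate singular value decomposition. arXiv:1504.05477.
6. N. R. Franco. Measurability and continuity of parametric low-rank approximation in Hilbert spaces. arXiv:2409.09102.
7. D. Kressner and H. Y. Lam. Randomized low-rank approximation of parameter-dependent matrices. arXiv:2302.12761.
8. D. P. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148.
9. S. Kumabe and Y. Yoshida. Lipschitz continuous algorithms for graph problems. *FOCS*, 2023.
10. A. Berger, W. Kuszmaul, A. Polak, J. Tidor and N. Wein. Memoryless worker-task assignment with polylogarithmic switching cost. *ICALP*, 2022.
11. W. Kuszmaul. Strongly history-independent storage allocation: new upper and lower bounds. *FOCS*, 2023.
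12. H. Araki and S. Yamagami. An inequality for Hilbert–Schmidt norm. *Comm. Math. Phys.* 81, 1981.
13. P. W. Brouwer. Generalized circular ensemble of scattering matrices for a chaotic cavity with nonideal leads. *Phys. Rev. B* 51, 1995.
14. H. S. Witsenhausen. On sequences of pairs of dependent random variables. *SIAM J. Appl. Math.* 28, 1975.
15. W. G. Madow. On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 1949.
16. D. LeJeune, H. Javadi and R. G. Baraniuk. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020.

## Appendix: Derivative estimates

We first explain why the output paths are absolutely continuous. Each random step is a smooth function of its input $x$ as long as certain matrices have full rank. Let $h$ be the least of their smallest singular values. For each draw, $h$ is Lipschitz in $x$. We check below that $\mathbb E\,h^{-1}$ is bounded uniformly in $x$, with a bound that may depend on the dimensions. Along an absolutely continuous input path, $\int\|\dot x\|/h$ is then finite almost surely. Hence $\log h$ stays bounded, and the output is absolutely continuous.

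We also use the fact that a path of projectors $\Pi$ has orthonormal bases $Q$ with $Q^T\dot Q=0$ and $\|\dot Q\|_F\le\|\dot\Pi\|_F$. They are obtained by solving $\dot Q=\dot\Pi Q$, and we call them *parallel*.

**Lemma 1.** *Let $X,Y$ be random square matrices whose joint law is invariant under $(X,Y)\mapsto(DXD,DYD)$ for every diagonal sign matrix $D$. Suppose that every column of $X$ and every row of $Y$ has $L^4$ norm $O(1)$. Then every fixed matrix $E$ satisfies*
$$\|XE\|_{L^2}+\|EY\|_{L^2}\lesssim\|E\|_F.$$
*If $E$ has zero diagonal, then also $\|XEY\|_{L^2}\lesssim\|E\|_F$.*

*Proof.* The matrices $\mathbb E\,X^TX$ and $\mathbb E\,YY^T$ are diagonal and bounded, which gives the first claim. For the second, let $x_i$ be the columns of $X$ and $y_j^T$ the rows of $Y$. Averaging over $D$ removes all cross terms between distinct unordered pairs, so
$$
\mathbb E\|XEY\|_F^2=\sum_{i<j}\mathbb E\|E_{ij}x_iy_j^T+E_{ji}x_jy_i^T\|_F^2\lesssim\|E\|_F^2
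$$
by the Cauchy–Schwarz inequality. ∎

### Proof of Proposition 1

**The angles.** Write $\beta_j=a_j/(a_j+b_j)$, and let $\theta_i$ be the angle assigned to $\sigma_i$. The functions $h_j$ sum to one on $(0,\infty)$, and each has support of logarithmic length $2\gamma$. If $\sigma_i>0$ and $\sigma_i\ge e^{2\gamma}\sigma_{K+1}$, every $h_j$ that is positive at $\sigma_i$ has $b_j=0$. Thus $\theta_i=\pi/2$. Similarly, $\theta_i=0$ if $\sigma_i\le e^{-2\gamma}\sigma_K$. This proves the statements about eigenvectors.

At most three of the $h_j$ have $\sigma_K$ in their closed support. Near the current input, the functions below them contribute nothing, and those above them contribute one fixed function of $R$. For the remaining three,
$$\|h_j(R)\|_F\le a_j+b_j,\qquad|\dot\beta_j|\le\frac{|\dot a_j|+|\dot b_j|}{a_j+b_j}.$$
If $a_j+b_j=0$, we use $0\le\beta_j\le1$ instead. Almost everywhere, the $\dot\sigma_i$ are the diagonal entries of $\dot R$ in a suitable eigenbasis. Together with (8), this gives
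$$
\|\dot\Theta\|_F\lesssim\gamma^{-1}e(\sigma_K/2). \tag{14}
$$

**Balance.** For $j'>j$ and $\sigma\ge\sigma'$, we have $h_{j'}(\sigma)h_j(\sigma')\ge h_{j'}(\sigma')h_j(\sigma)$. Hence $a_{j'}b_j\ge a_jb_{j'}$, so the $\beta_j$ are nondecreasing and $\theta_1\ge\dots\ge\theta_N$.

Since $\beta_jb_j=(1-\beta_j)a_j$, we may put
$$w^2=\sum_j\beta_j^2b_j^2=\sum_j(1-\beta_j)^2a_j^2.$$
At most two of the $h_j$ are positive at any point. It follows that both $\sum_{i\le K}\cos^2\theta_i$ and $\sum_{K<i\le N}\sin^2\theta_i$ lie in $[w^2,5w^2]$.

For all $N+60$ angles, define
$$
x_i=\frac{\mu\sin^2\theta_i}{\cos^2\theta_i+\mu\sin^2\theta_i}.
$$
Take $\mu=5$ and compare each denominator with the one at $i=K$. This gives $\sum_{K<i\le N}x_i\ge\sum_{i\le K}(1-x_i)$. For $\mu=1/5$ the inequality is reversed. The auxiliary coordinates have $x_i=\mu/(1+\mu)$. Therefore some $\mu\in[1/5,5]$ satisfies
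$$
\sum_ix_i=K':=K+30,\qquad v:=\sum_ix_i(1-x_i)\ge60\cdot\frac5{36}>8. \tag{15}
$$

**Regularity.** Work in an eigenbasis of $\Theta$, in which $\Omega$ is still Gaussian, and denote its rows by $\omega_i^T$. The projector $\Pi$ is smooth and has rank $K'$ wherever both $[\cos\Theta,\ (\sin\Theta)\Omega]$ and $(\sin\Theta)\Omega$ have full rank.

Put $N'=N+60$. At most $K'-2$ of the $x_i$ exceed $1-1/N'$, and at least $K'+2$ of them are at least $1/N'$. Otherwise (15) would give $v\le3$. Consequently
$$h^{-1}\le c(N')\,(1+\|\Omega\|_2)\big(1+\|\Omega_1^\dagger\|_2+\|\Omega_2^\dagger\|_2\big),$$
where $\Omega_1$ and $\Omega_2$ consist of $K'-2$ and $K'+2$ rows of $\Omega$. The right side has finite mean.

The conditions (15) persist under small changes of $\Theta$, with $\mu\in[1/6,6]$. By continuity and Fatou's lemma, it is enough to bound the derivative when all angles lie in $(0,\pi/2)$.

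**A moment bound.** Let $o_j=x_j/(1-x_j)=\mu\tan^2\theta_j$ and
$$\zeta_i=\omega_i^T\Big(\sum_{j\ne i}o_j\omega_j\omega_j^T\Big)^{-1}\omega_i.$$
We show that
$$
\|\zeta_i\|_{L^2}+\|\zeta_i^{-1}\|_{L^2}\lesssim1. \tag{16}
$$
We use the variational formulas
$$
\zeta_i^{-1}=\min_{\omega_i^Tz=1}\ \sum_{j\ne i}o_j(\omega_j^Tz)^2,\qquad
\zeta_i=\min_{\sum_{j\ne i}y_j\omega_j=\omega_i}\ \sum_{j\ne i}\frac{y_j^2}{o_j}.
$$
The test vectors are averages of solutions on random sets of rows, in the spirit of least squares ensembles [16]. Systematic sampling [15] provides a random set with any prescribed inclusion probabilities, whose size differs from their sum by less than one. We draw these sets independently of $\Omega$.

For the first formula, include $j\ne i$ in $J$ with probability $x_j^2$. Then $K'-|J|\ge v-1$. Let $z_J$ be the shortest vector with $\omega_i^Tz_J=1$ and $\omega_j^Tz_J=0$ for $j\in J$. The variable $\|z_J\|_2^{-2}$ is chi-square with $K'-|J|$ degrees of freedom. Hence $\|\omega_j^Tz_J\|_{L^4}\lesssim v^{-1/2}$ for $j\notin J\cup\{i\}$. Taking $z=\mathbb E_Jz_J$ and applying Minkowski's inequality, we get
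$$
\|\zeta_i^{-1}\|_{L^2}\lesssim v^{-1}\sum_jo_j(1-x_j^2)^2\le4.
$$

For the second formula, include $j\ne i$ with probability $2x_j-x_j^2$. Then $|J|-K'+1\ge v-1$. Let $y_J$ be the shortest solution supported on $J$. Its law is rotation invariant in $\mathbb R^J$, and $\|y_J\|_2^2$ is distributed as a ratio $\chi^2_{K'}/\chi^2_{|J|-K'+1}$ of independent chi-square variables. Each coordinate therefore has $L^4$ norm $O(v^{-1/2})$. Taking $y=\mathbb E_Jy_J$ gives
$$
\|\zeta_i\|_{L^2}\lesssim v^{-1}\sum_j\frac{(2x_j)^2}{o_j}=4.
$$

**The derivative.** Now $\Pi$ projects onto the range of $(\tan\Theta)\Omega$. Differentiation gives $\|\dot\Pi\|_F^2=2\|XEY\|_F^2$, where
$$
X=(I-\Pi)(\cos\Theta)^{-1},\qquad Y=(\sin\Theta)^{-1}\Pi,\qquad E_{ij}=\frac{\sin(\theta_i-\theta_j)}{\theta_i-\theta_j}\,\dot\Theta_{ij}.
$$
The quotient is read as one for equal angles. By the Sherman–Morrison formula, $\Pi_{ii}=o_i\zeta_i/(1+o_i\zeta_i)$, so
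$$
\|Xe_i\|_2^2\le\max\{1,(\mu\zeta_i)^{-1}\},\qquad\|e_i^TY\|_2^2\le\max\{1,\mu\zeta_i\}.
$$
Changing the signs of rows of $\Omega$ gives the invariance required in Lemma 1. That lemma and (16) control the off-diagonal part of $E$.

For the diagonal part, put $d_i=E_{ii}/(\cos\theta_i\sin\theta_i)$. Then
$$
\|(I-\Pi)\operatorname{diag}(d)\Pi\|_F^2=\frac12\sum_{i,j}(d_i-d_j)^2\Pi_{ij}^2\le2\sum_id_i^2\,\Pi_{ii}(1-\Pi_{ii}).
$$
The last expression equals $2\sum_iE_{ii}^2\|Xe_i\|_2^2\|e_i^TY\|_2^2$. Thus $\|\dot\Pi\|_{L^2}\lesssim\|\dot\Theta\|_F$, and (14) completes the proof. ∎

### Proof of Proposition 2

Take $Q$ parallel. Then $\dot X=\dot Q^T\Omega$ is independent of the $m\times\ell$ Gaussian matrix $X$. Let $s_1\ge\dots\ge s_m$ be the singular values of $X$. In its singular bases, the derivative of $(XX^T)^{-1/2}X$ has entries
$$\frac{\dot X_{ij}-\dot X_{ji}}{s_i+s_j}\quad(j\le m),\qquad\frac{\dot X_{ij}}{s_i}\quad(j>m).$$
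The left singular vectors are Haar distributed and independent of the $s_i$. Given the $s_i$, each $\dot X_{ij}$ therefore has second moment $\|\dot Q\|_F^2/m$.

Compare $X$ with its first $r$ rows. Interlacing and the mean of an inverse Wishart matrix give $\mathbb E\sum_{i\le r}s_i^{-2}\le r/(\ell-r-1)$. This also bounds $\mathbb E\,h^{-1}$ for $h=s_m$. Hence
$$
\|\dot W\|_{L^2}^2\lesssim\|\dot Q\|_F^2\Big(1+\frac1m\sum_{r=1}^m\frac r{\ell-r-1}+\frac{\ell-m}{\ell-m-1}\Big)\lesssim\log\Big(2+\frac m{\ell-m}\Big)\|\dot\Pi\|_F^2.
$$
∎

### Proof of Proposition 3

If $\Phi x=0$, then $x^TS_1=0$ and $x^TZ=x^TU$. This gives $x^TV=x^TU$.

**Reduction to square matrices.** Let $Q$ be a parallel basis for the range of $W$. This range contains that of $Z$ and is invariant under $S_1$. Complete $Q^TW$ to an orthogonal matrix $O_0$ of order $\ell$ by appending, as rows, a parallel basis of $\ker W$. Pad $Q^TZ$ with zero rows and $Q^TS_1Q$ with an identity block, and keep the names $Z$ and $S_1$. With $H=O_0O$, the matrix $Q^TV$ consists of the leading rows of
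$$
\widetilde V=Z+S_1GS_2,\qquad G=(H^T+Z^T)^{-1}.
$$
The derivatives of $Q$, $O_0$, $Z$, $S_1$ and $S_2$ do not depend on $O$. Their Frobenius norms are $O(b)$, where $b=\|\dot\Phi\|_F+\|\dot U\|_F+\|\dot W\|_F$. Also $\dot H=EH$, where $E=\dot O_0O_0^T$ is skew-symmetric.

At the point under consideration, choose singular bases for $Z$. Then $Z=C=\operatorname{diag}(c_i)$ and $S_1=S_2=S=(I-C^2)^{1/2}$. At least six of the $c_i$ vanish, and $H$ is Haar.

For $y=GSx$, we have $H^Ty=Sx-Cy$. Since $(x,y)\mapsto(Cx+Sy,\ Sx-Cy)$ is orthogonal, $\|\widetilde Vx\|_2=\|x\|_2$. Thus $\widetilde V$ is orthogonal and $VV^T=WW^T$.

**Regularity.** Let $h=\sigma_{\min}(H^T+C)$. If $h\le\eta$, a minimizing unit vector lies within $O(\sqrt\eta)$ of a fixed subspace of codimension six. The unit sphere of that subspace has a $\sqrt\eta$-net of size $O_\ell(\eta^{-(\ell-7)/2})$. For each net point $y$, the event $\|H^Ty+Cy\|_2=O(\sqrt\eta)$ has probability $O_\ell(\eta^{(\ell-1)/2})$. Hence $\mathbb P(h\le\eta)=O_\ell(\eta^3)$. So $G$ exists almost surely and $\mathbb E\,h^{-1}$ is uniformly bounded.

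**A moment bound.** Taking norms in $H^TGe_i=e_i-CGe_i$, and in the corresponding identity for $G^T$, gives
$$
\|SGe_i\|_2^2=\|e_i^TGS\|_2^2=1-2c_iG_{ii}. \tag{17}
$$
Let $G'$ be defined like $G$, with $c_i$ replaced by zero, and put $r=G'_{ii}$. By the Sherman–Morrison formula, (17) equals $(1-c_ir)/(1+c_ir)$.

Let $I_0$ consist of $i$ and the indices $j$ with $c_j=0$. Multiplying $H$ on the left by a rotation of these coordinates multiplies $G'$ on the left by the same rotation. The restriction of $G'e_i$ to $I_0$ is therefore rotation invariant. It has norm at most one, by (17) applied to $G'$. Hence $|r|$ is stochastically dominated by the modulus of one coordinate of a uniform unit vector in $\mathbb R^6$. That coordinate has density proportional to $(1-u^2)^{3/2}$, so
$$
\mathbb E(1-2c_iG_{ii})^2\le4\,\mathbb E(1-|r|)^{-2}\lesssim1.
$$

The columns of $SG$ and the rows of $GS$ thus have bounded $L^4$ norms. So do the columns of $SGH^T=S-SGC$. The substitution $H\mapsto DHD$ gives the invariance required in Lemma 1.

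**The derivative.** We have
$$
\tfrac d{ds}\widetilde V=\dot Z+\dot S_1(GS)+(SG)\dot S_2+(SGH^T)E(GS)-(SG)\dot Z^T(GS).
$$
Since $E$ has zero diagonal, Lemma 1 bounds every contribution by $O(b)$ in $L^2$, except that of the diagonal of $\dot Z$ in the last term.

Differentiating $ZZ^T+S_1^2=I$ gives $c_i\dot Z_{ii}+S_{ii}(\dot S_1)_{ii}=0$, and therefore
$$\dot Z_{ii}=S_{ii}\big(S_{ii}\dot Z_{ii}-c_i(\dot S_1)_{ii}\big).$$
The diagonal part of $\dot Z$ thus has the form $SD_0$, where $D_0$ does not depend on $O$ and $\|D_0\|_F\lesssim b$. Finally, $\|SGS\|_2=\|\widetilde V-C\|_2\le2$, so
$$\|SG\,SD_0\,GS\|_{L^2}\le2\|D_0GS\|_{L^2}\lesssim b.$$
Returning to $V$ adds at most $\|\dot Q\|_F\lesssim b$, which completes the proof. ∎
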